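# Second-Order Accuracy of Bootstrap-Assisted Self-Normalized Inference in Cointegrating Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reichold and Jentsch proved that their self-normalized test on cointegrating vectors is asymptotically valid with both tabulated and sieve bootstrap critical values. Their theorems give no rates and hence do not rank the two. We expand the null distribution up to a remainder $O(T^{-2+\delta})$, allowing nonlinear dependence and discretely distributed errors. Tabulated critical values have a size error of order $1/T$. A sieve bootstrap that matches the long-run third and fourth cumulants reduces this error to $O(T^{-2+\delta})$. It estimates the null distribution at the rate $T^{-3/2+\delta}$, and no method can improve the exponent $3/2$. The original bootstrap attains the same rates when the Wold innovations are independent.

## 1 Introduction

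A consistency theorem cannot show that bootstrap critical values are better than asymptotic ones. This gap matters for the self-normalized test of Reichold and Jentsch (2022), henceforth RJ, whose limiting quantiles are already tabulated. In this paper we determine the accuracy of both kinds of critical values.

The test builds on the integrated modified OLS (IM-OLS) estimator of Vogelsang and Wagner (2014). Theorem 1 of RJ gives its limiting null distribution. Their Theorem 3 shows that a vector autoregressive (VAR) sieve bootstrap has the same limit, even if the innovations are only uncorrelated. The published version (Reichold and Jentsch, 2024) adds consistency for traditional statistics. Like the earlier theory of Chang et al. (2006), these are first-order results.

The closest higher-order work is Zhang and Shao (2013). Following Jansson (2004) and Sun et al. (2008), they study fixed-smoothing tests in the Gaussian location model, identify the $1/T$ term and construct a bootstrap with error $o_P(1/T)$. Gonçalves and Vogelsang (2011) bound the fixed-$b$ error for non-Gaussian linear processes, and Choi and Hall (2000) obtain sieve bootstrap refinements for stationary linear processes. With integrated data, Xiao and Phillips (2002) expand Wald statistics in order to choose bandwidths, and Park (2003) proves refinements for unit root tests in finite-order autoregressions. We know of no published refinement theorem for the sieve bootstrap in cointegrating regressions.

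We prove three things.

1. The null distribution has an expansion with remainder $O(T^{-2+\delta})$. Its $1/T$ term depends on finitely many long-run parameters and is in general not zero.
2. A change in how the bootstrap innovations are drawn, with no additional tuning parameter, gives size error $O(T^{-2+\delta})$ under nonlinear dependence. For the scheme of RJ we identify the leading size error, which vanishes under independent innovations.
3. The modified bootstrap estimates the null distribution at the best possible rate, up to a factor $T^\delta$.

We need stronger moment and dependence conditions than RJ, but no density or Cramér condition. The proofs use the symmetrization idea of Götze (1979), conditioning between blocks as in Götze and Hipp (1983) and Jirak (2016), and local cumulant expansions as in Barbour (1986) and Rinott and Rotar (2003). The gain from symmetry in the size error parallels Hall (1988).

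Section 2 states the assumptions, Section 3 the expansion and Section 4 the bootstrap results. Section 5 concludes. All proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix, tensor or list of polynomial coefficients, and $\|\cdot\|_p$ for the $L^p$ norm. A quantity is $O(T^{-\infty})$ if it is $O(T^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-\infty})$.

## 2 The Model and Assumptions

We observe
$$y_t=x_t'\beta+u_t,\qquad x_t=x_{t-1}+v_t,\qquad t=1,\dots,T,\tag{2.1}$$
with $x_t\in\mathbb R^m$ and $x_0=0$. Put $w_t=[u_t,v_t']'$, $d=m+1$, $\Gamma(h)=Ew_{t+h}w_t'$ and $\Omega=\sum_h\Gamma(h)$.

**Assumption 1.** The vector $w_t$ is a fixed measurable function of $(e_{t+j})_{j\in\mathbb Z}$, with $e_t$ i.i.d. It has mean zero and $\Omega>0$. With $w_t^{(k)}=E(w_t\mid e_{t-k},\dots,e_{t+k})$, for every $p\ge2$ there is a $C_p$ such that
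$$\|w_0\|_p\le C_p,\qquad \|w_0-w_0^{(k)}\|_p\le C_p(1+k)^{-p},\quad k\ge0.\tag{2.2}$$

**Assumption 2.** The eigenvalues of the spectral density of $w_t$ are bounded away from zero.

Assumption 1 allows nonlinear, noncausal and lattice-valued processes. Assumption 2 is needed only for the bootstrap. Together they give
$$\Phi(L)w_t=\varepsilon_t,\qquad w_t=\Psi(L)\varepsilon_t,\qquad \Phi(z)=I-\sum_{j\ge1}\Phi_jz^j=\Psi(z)^{-1}.$$
Here the Wold innovations $\varepsilon_t$ are uncorrelated with covariance $\Sigma>0$, and $\sum_jj^k(|\Phi_j|+|\Psi_j|)<\infty$ for all $k$ (Meyer and Kreiss, 2015; see RJ, Section 2).

The following long-run parameters govern the second-order behavior:
$$\Lambda_0=\sum_{h\ge1}\Gamma(h),\qquad\Lambda_1=\sum_{h\ge1}h\Gamma(h),\qquad \kappa_k=\sum_{t_2,\dots,t_k}\operatorname{cum}(w_0,w_{t_2},\dots,w_{t_k}),\quad k=3,4.$$

## 3 Testing General Linear Hypotheses

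### 3.1 The Self-Normalized Test Statistic Revisited

Consider $H_0:R_1\beta=r_0$, where $R_1$ has full row rank $s$. After a linear change of regressors, $R_1=[I_s,0]$. Let $R_2=[R_1,0_{s\times m}]$.

The IM-OLS estimator $\hat\theta$ comes from regressing $\sum_{j\le t}y_j$ on $Z_t=[\sum_{j\le t}x_j',x_t']'$. Denote its first $m$ entries by $\hat\beta$ and the residuals by $\hat S_t$. With $\tilde Z_t=\sum_{j\ge t}Z_j$, put
$$\hat V=\Big(\sum_t Z_tZ_t'\Big)^{-1}\Big(\sum_t\tilde Z_t\tilde Z_t'\Big)\Big(\sum_t Z_tZ_t'\Big)^{-1},\qquad \hat\eta=T^{-2}\sum_t(\hat S_t-\hat S_1)^2.$$
The statistic of RJ is
$$\tau=(R_2\hat\theta-r_0)'[\hat\eta R_2\hat VR_2']^{-1}(R_2\hat\theta-r_0).$$
Here and below, quantities are defined arbitrarily when a required inverse does not exist.

Under $H_0$, the statistic is a function $\tau(w)$ of $w_1,\dots,w_T$ alone. Let $F_T$ be its distribution function, and let $G$ be that of the limit in Theorem 1 of RJ.

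### 3.2 A Second-Order Expansion

The value $\tau(w)$ is unchanged if $u_t$ is rescaled, if a linear combination of $v_t$ is added to $u_t$, or if $v_t$ is multiplied by a nonsingular upper triangular matrix. Hence $\tau(w)=\tau(\Omega^{-1/2}w)$, where $\Omega^{1/2}$ is upper triangular with positive diagonal and $\Omega^{1/2}\Omega^{1/2\prime}=\Omega$.

Let $\vartheta=\vartheta(w)$ stack the number $1$ and the entries of $\Lambda_0$, $\Lambda_1$, $\kappa_3\otimes\kappa_3$ and $\kappa_4$, all computed for the standardized process $\Omega^{-1/2}w_t$.

**Theorem 1.** *There is a vector $H$ of bounded continuous functions, depending only on $m$ and $s$, such that under Assumption 1, for every $\delta>0$,*
$$\sup_{x\ge0}\big|F_T(x)-G(x)-T^{-1}\vartheta'H(x)\big|=O(T^{-2+\delta}).$$

The next result shows that the $1/T$ term is present and limits how well it can be estimated.

**Proposition 1.** *For $|a|\le1/10$, let $v_t$ be i.i.d. $N(0,I_m)$ under $P_a$. Let $u_t$ be an independent Gaussian MA(2) process with autocovariances $1-2a$, $2a$, $-a$ at lags $0,1,2$. Write $F_{T,a}$ for the null distribution function.*

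*(a) For each $x$ in some open interval, $T\{F_{T,a}(x)-G(x)\}$ has a nonzero limit for all but at most one $a$.*

*(b) There is a $c>0$ such that, for large $T$, every estimator $\hat F$ satisfies*
$$\sup_aP_a\Big(\sup_x|\hat F(x)-F_{T,a}(x)|\ge cT^{-3/2}\Big)\ge\tfrac14 .$$

## 4 Bootstrap Inference

### 4.1 Bootstrap Method

Let $\hat w_t=[y_t-x_t'\hat\beta,v_t']'$. Fit a VAR($q$) polynomial $\hat\Phi(z)$ by the Yule–Walker equations, using the mean-corrected sample autocovariances $\hat\Gamma(h)$. Let $\hat\Sigma$ be the empirical covariance of the residuals $\hat\varepsilon_t=\hat\Phi(L)\hat w_t$, $q<t\le T$.

Given bootstrap innovations $\varepsilon_t^*$, let $w_t^*=\hat\Phi(L)^{-1}\varepsilon_t^*$ be the stationary solution, which RJ approximate by a burn-in. Generate data from (2.1) with any coefficient satisfying $H_0$. The resulting statistic is $\tau(w^*)$. Denote its conditional distribution function by $F_T^*$ and its $(1-\alpha)$-quantile by $c_\alpha^*$.

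**Scheme R (RJ).** Draw the $\varepsilon_t^*$ independently from the centered residuals.

Theorem 1 suggests also reproducing $\kappa_3$ and $\kappa_4$. Independent innovations need not be able to do so, because the cumulants of a single distribution obey moment inequalities. We therefore let the innovations depend on each other within short random runs.

**Scheme M (matched cumulants).**

**Step 1)** Let $\hat C_k(l)$ be the $k$th cumulant tensor of the empirical distribution of $\hat w_{t-l+1}+\dots+\hat w_t$, $l\le t\le T$. For $k=3,4$ set
$$\hat\kappa_k=\{\hat C_k(2q)-\hat C_k(q)\}/q,\qquad \tilde\kappa_k=(\hat\Sigma^{-1/2}\hat\Phi(1))^{\otimes k}\hat\kappa_k .$$

**Step 2)** Let $\pi$ be the $d$-fold product of the five-point Gauss–Hermite law, whose first nine moments are standard normal. Let $\mathrm{He}_k$ be the Hermite tensors. For $D$ geometric on $\{1,2,\dots\}$ with mean $b$, put $a_k=E(D^{k/2})/b$ and
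$$\pi_b(z)=\pi(z)\Big\{1+\frac{\langle\tilde\kappa_3,\mathrm{He}_3(z)\rangle}{6a_3}+\frac{\langle\tilde\kappa_4,\mathrm{He}_4(z)\rangle}{24a_4}\Big\}.$$
Take the smallest positive integer $b$ with $\pi_b\ge0$. It exists because $a_k\ge b^{k/2-1}$.

**Step 3)** Partition $\mathbb Z$ into runs by starting a new run at each $t$ independently with probability $1/b$. Independently draw $\mathcal N_t\sim N(0,I_d)$ for each $t$, and $\mathcal X\sim\pi_b$ for each run. On a run of length $D$, over which the $\mathcal N_t$ have average $\bar{\mathcal N}$, set
$$\varepsilon_t^*=\hat\Sigma^{1/2}(\mathcal N_t-\bar{\mathcal N}+D^{-1/2}\mathcal X).$$

Step 1 adapts the flat-top idea of Politis and Romano (1995), and the runs are those of Politis and Romano (1994). Moment matching is familiar from the wild bootstrap (Mammen, 1993).

### 4.2 Bootstrap Accuracy

**Assumption 3.** The order $q$ is nonrandom, $q\to\infty$ and $q=O(T^{1/3})$.

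Let $\vartheta^\circ$ be the parameter vector of the companion process of Kreiss et al. (2011), which is $\Psi(L)$ applied to independent copies of $\varepsilon_0$. It differs from $\vartheta$ only in the cumulant entries. If the $\varepsilon_t$ are independent, then $\vartheta^\circ=\vartheta$.

**Theorem 2.** *Let Assumptions 1–3 hold. For any $A>0$ put $\rho_T=(q/T)^{3/2}+T^{-1}q^{-A}$. Then*
$$\sup_x|F_T^*(x)-F_T(x)|=O_P(\rho_T)\quad\text{for Scheme M},$$
$$\sup_x|F_T^*(x)-F_T(x)-T^{-1}(\vartheta^\circ-\vartheta)'H(x)|=O_P(\rho_T)\quad\text{for Scheme R}.$$

RJ obtain $o_P(1)$ for $q=O((T/\ln T)^{1/3})$. Throughout that range, $\rho_T=o(1/T)$. For $q=\lceil T^\gamma\rceil$ and large $A$, the rate is $T^{-3/2+3\gamma/2}$. The proof is uniform over the family in Proposition 1, so the exponent $3/2$ is sharp.

The size error is smaller still.

**Theorem 3.** *For every $\delta>0$ there is a $\gamma_0>0$, depending only on $\delta$ and $m$, with the following property. Let Assumptions 1 and 2 and $H_0$ hold, let $q=\lceil T^\gamma\rceil$ with $0<\gamma\le\gamma_0$, and let $\alpha\in(0,1)$. Then*
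$$P(\tau>c_\alpha^*)=\alpha+O(T^{-2+\delta})\quad\text{for Scheme M},$$
$$P(\tau>c_\alpha^*)=\alpha+T^{-1}(\vartheta^\circ-\vartheta)'H(c_\alpha)+O(T^{-2+\delta})\quad\text{for Scheme R},$$
*where $c_\alpha=G^{-1}(1-\alpha)$.*

**Remark 1.** Scheme R always removes the part of the $1/T$ term caused by autocorrelation. We do not prove that its remaining cumulant term is nonzero for some process. Scheme M removes that term whatever its value.

**Remark 2.** The series $\hat w_t$ does not depend on $\beta$. Theorem 2 therefore also holds under any alternative, with $F_T$ still denoting the null distribution.

## 5 Conclusion

Bootstrap critical values reduce the size error of the self-normalized test from order $1/T$ to nearly $1/T^2$. This holds for the scheme of RJ under independent innovations, and for the matched scheme under nonlinear dependence. The results are asymptotic, and we have not examined finite sample performance. Minimal moment conditions and data-driven orders remain open.

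## A Proofs of Main Results

Positive constants $C,c$ may change from line to line. When $c$ is an exponent, it depends only on $m$. We write $\nu=T^\epsilon$, with $\epsilon>0$ arbitrarily small.

A centered stationary sequence $w_t$, which may depend on $T$, is called *$\ell$-regular* if:

- **(R1)** $w_t$ is a fixed function of i.i.d. variables $e_{t-\ell+1},\dots,e_t$, with $\ell\le T^{1/2}$;
- **(R2)** $\Omega=I_d$;
- **(R3)** $\|\sum_{t=1}^Ta_t'w_t\|_p\le C_p|a|$ for all $p$ and all nonrandom $a$;
- **(R4)** $\sum_{t_2,\dots,t_k}|\operatorname{cum}(w_0,w_{t_2},\dots,w_{t_k})|\le C$ for $k=2,3,4$.

Put $n=T/\ell$, and note that $|\vartheta|\le C\ell$. We use the norm $\|w\|=T^{-1/2}\max_{t\le T}|\sum_{j\le t}w_j|$ on $\mathbb R^{dT}$. By the maximal inequality of Móricz (1976), (R3) gives
$$\Big\|\max_{t\le k}\Big|\sum_{j\le t}w_j\Big|\Big\|_p\le Ck^{1/2},\qquad k\le T.$$
In particular $\|w\|$ has bounded moments.

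**Lemma 1.** *(a) Let $Y_t,\tilde Y_t$ be centered stationary scalar functions of $e_{t-k},\dots,e_{t+k}$. For $p\ge2$,*
$$\Big\|\sum_t a_tY_t\Big\|_p\le C(1+k)^{1/2}|a|\,\|Y_0\|_p,$$
$$\Big\|\sum_{t,j} a_{tj}(Y_t\tilde Y_j-EY_t\tilde Y_j)\Big\|_p\le C(1+k)|a|\,\|Y_0\|_{2p}\|\tilde Y_0\|_{2p}.$$

*(b) For components of a centered process satisfying (2.2), both left-hand sides are at most $C|a|$. Its cumulants of orders 2 to 4 decay faster than any power of the diameter of the time points.*

*(c) Let $w_t=\sum_{j\ge0}A_j\varepsilon_{t-j}$ have $\Omega=I_d$, where $\varepsilon_t$ is any centered process satisfying (2.2). Suppose $\sum_j|A_j|e^{j/(Cq)}\le C$ and $1\le q\le CT^{1/3}$. Then there is an $\ell$-regular $\tilde w$ with $\ell\le Cq\nu$ such that, for every $p$,*
$$\|\tilde w_0-w_0\|_p+|\vartheta(\tilde w)-\vartheta(w)|=O(T^{-\infty}).$$

We next express $\tau$ through finitely many linear and quadratic forms. Put
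$$X_t=[X_t^u,X_t^{v\prime}]'=T^{-1/2}\sum_{j\le t}w_j,\qquad g_t=\Big[T^{-1}\sum_{j\le t}X_j^{v\prime},X_t^{v\prime}\Big]',\qquad\tilde g_t=T^{-1}\sum_{j\ge t}g_j.$$
Let $M,\tilde M,M_{gu},M_{uu},\bar g,\bar X^u$ be the averages over $t$ of $g_tg_t'$, $\tilde g_t\tilde g_t'$, $g_tX_t^u$, $(X_t^u)^2$, $g_t$, $X_t^u$. The first $m$ entries of $z=M^{-1}M_{gu}$ equal $T(\hat\beta-\beta)$. With $\rho_1=X_1^u-g_1'z$ and $V=R_2M^{-1}\tilde MM^{-1}R_2'$, we have
$$\tau=|\mathbf t|^2,\qquad \mathbf t=(\hat\eta V)^{-1/2}R_2z,\qquad\hat\eta=M_{uu}-z'Mz-2\rho_1(\bar X^u-\bar g'z)+\rho_1^2 .$$

Let $r_t=(t-\frac12)/T$. Let $\mathcal P$ be the space of $d\times d$ matrix polynomials of degree at most 5 with $P(r,\bar r)=P(\bar r,r)'$. Sums of powers are polynomials in their endpoints. Each entry of $M,\tilde M,M_{gu},M_{uu}$ is therefore a quadratic form in $w$ whose kernel is polynomial on either side of the diagonal and continuous across it. It can thus be written as
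$$T^{-1}\sum_{t,j}w_t'\{P_0(r_t,r_j)+|r_t-r_j|P_1(r_t,r_j)\}w_j,\tag{A.1}$$
where $P_0,P_1\in\mathcal P$ have coefficients that are polynomials in $\varsigma=1/T$.

Define $U_T=(Q_T,L_T,X_1)$ through
$$\xi'U_T=T^{-1}\sum_{t,j}w_t'K(r_t,r_j)w_j+T^{-1/2}\sum_tP_L(r_t)'w_t+\zeta'X_1,\qquad K=|r-\bar r|P.$$
Here $\xi$ collects the coefficients of $P\in\mathcal P$, those of a vector polynomial $P_L$ of degree at most 5, and $\zeta\in\mathbb R^d$. The $P_0$ part of (A.1) is quadratic in $L_T$. Hence $\mathbf t=\mathbf t(U_T,1/T)$ for a fixed function $\mathbf t(\mathbf u,\varsigma)$, which is unchanged when $(L_T,X_1)$ changes sign.

Let $W=[W_u,W_v']'$ be a standard Brownian motion and $I_2$ the double Wiener–Itô integral. Define the limit $U$ and a process $\Theta$ by
$$\xi'U=I_2(K)+\int_0^1 P_L'\,dW,\qquad\Theta(r)=P_L(r)+2\int_0^1 K(r,\bar r)\,dW(\bar r).$$

**Lemma 2.** *For $\ell$-regular $w$,*
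$$\tfrac12E\big[e^{i\xi'U_T(w)}+e^{i\xi'U_T(-w)}\big]=E\big[\{1+T^{-1}\vartheta'\Pi(\xi)\}e^{i\xi'U}\big]+O\big(n^{-2}(1+|\xi|)^c\big).$$
*The entries of $\Pi$ are polynomials in $\xi$ of degree at most 6, whose coefficients are fixed functionals of $W$ with all moments. The part of $\vartheta'\Pi$ involving $\Lambda_0$ is $\zeta'\Lambda_0\{\Theta(0)+\zeta\}$.*

**Lemma 3.** *Let $w$ be $\ell$-regular and $\epsilon_0>0$. Let $\phi$ be the sum of a form (A.1) and $\sum_{t=1}^T\psi_t$, where $\psi_t$ is any real function of $e_{t-\ell+1},\dots,e_t$. If*
$$|P_0|\le C|P_1|\quad\text{and}\quad T^{\epsilon_0}\le|P_1|\le n^2T^{-\epsilon_0},$$
*then $Ee^{i\phi}=O(T^{-\infty})$, uniformly in $P_0$, $P_1$ and the $\psi_t$.*

Lemmas 1–3 are proved in Appendix B. They yield the following uniform version of Theorem 1.

**Lemma 4.** *There is a vector $H$ as in Theorem 1 such that every $\ell$-regular $w$ satisfies*
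$$\sup_x|P(\tau(w)\le x)-G(x)-T^{-1}\vartheta'H(x)|\le Cn^{-2}\nu^c.$$
*The same holds with $n=T/q$ for the processes in Lemma 1(c). The constant $C$ depends only on $m$, $\epsilon$ and finitely many of the constants in the hypotheses. On $(0,\infty)$, both $G$ and $H$ are smooth, and $G$ has a positive derivative.*

**Proof.** *Step 1: a cutoff.* Let $\mathcal O_\nu$ be the set of $(\mathbf u,\varsigma)$ with $|\mathbf u|+|\varsigma|\le\nu$ at which $\hat\eta$ and all eigenvalues of $M$ and $\tilde M$ are at least $1/\nu$. We show that $(U_T,1/T)\in\mathcal O_\nu$ w.o.p. The norm bound follows from $|U_T|\le C(1+\|w\|)^2$, which holds by summation by parts.

For a unit vector $a$, let $Y=T^{-1}\sum_t(a'[g_t',X_t^u]')^2$. At $\varsigma=0$, its kernel is that of
$$h\mapsto\int_0^1(a_1'J^2h_v+a_2'Jh_v+a_3Jh_u)^2,$$
where $J$ is integration from 0. This form has infinite rank, since every nonzero linear combination of $J^2$ and $J$ is injective. Its kernel is therefore not a polynomial, so $P_1\neq0$. By compactness, $|P_1|\asymp1$ uniformly in $a$ for large $T$.

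Choose $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi\ge1_{[0,2]}$ on $[0,\infty)$. Adjust it on the negative axis so that its moments of orders $0,\dots,k$ vanish. Since $Y\ge0$,
$$P(Y\le2/\nu)\le E\varphi(\nu Y)\le\int|\hat\varphi(y)|\,|Ee^{iy\nu Y}|\,dy=O(\nu^{-k/2}).$$
Here we used $|\hat\varphi(y)|\le C|y|^k$ for $|y|\le\nu^{-1/2}$, Lemma 3 for $\nu^{-1/2}<|y|\le\nu$, and the decay of $\hat\varphi$ beyond $\nu$.

Since $k$ is arbitrary, a net of $\nu^c$ unit vectors shows that the Gram matrix of $[g_t',X_t^u]'$ is at least $\frac{3}{2\nu}I$ w.o.p. This bounds $M$ and the Schur complement $M_{uu}-z'Mz$ from below. The latter differs from $\hat\eta$ by at most $\nu^cT^{-1/2}$ w.o.p. The same argument applies to $\tilde M$, because integration from $r$ to 1 is also injective.

Take $w_t=T^{1/2}\{W(t/T)-W((t-1)/T)\}$, for which $\|U_T-U\|_p=O(T^{-1/2})$. It follows that $P((U,0)\notin\mathcal O_\nu)$ decays faster than any power of $\nu$. Thus $\mathbf t$ and all its derivatives have all moments at $(U,0)$.

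Mollification at scale $\nu^{-c}$ gives a smooth cutoff $\chi$ that equals 1 on $\mathcal O_\nu$, vanishes outside $\mathcal O_{2\nu}$ and shares the sign symmetry of $\mathbf t$. For $\lambda\in\mathbb R^s$ put $\varphi_\lambda=\chi e^{i\lambda'\mathbf t}$. Its derivatives of order $k$ are bounded by $C_k\{\nu^c(1+|\lambda|)\}^k$.

*Step 2: small $\lambda$.* Apply Fourier inversion in $\mathbf u$ to $\varphi_\lambda$ and use Lemma 2. Then expand in $\varsigma$ and remove the cutoff by Step 1. This gives
$$Ee^{i\lambda'\mathbf t(U_T,1/T)}=\hat{\mathsf g}(\lambda)+T^{-1}\vartheta'\hat{\mathsf h}(\lambda)+O\big(n^{-2}(\nu+|\lambda|)^c\big),\tag{A.2}$$
where $\hat{\mathsf g}(\lambda)=Ee^{i\lambda'\mathbf t(U,0)}$ and
$$\vartheta'\hat{\mathsf h}(\lambda)=E\big[\{\partial_\varsigma+\vartheta'\Pi(-i\nabla_{\mathbf u})\}e^{i\lambda'\mathbf t}\big|_{(U,0)}\big].\tag{A.3}$$

*Step 3: large $\lambda$.* At $\varsigma=0$, the polynomial $P_1$ of $M_{uu}$ is a nonzero constant in the $uu$ entry. Those of the $2m$ entries of $M_{gu}$ are nonzero multiples of $r-\bar r$ or of $1$, each in a single $uv$ entry and its mirror image. These $2m+1$ polynomials are linearly independent. The polynomials of $M$ and $\tilde M$ lie in the $vv$ block.

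For small $\varsigma$, varying $Q$ therefore moves $(M_{uu},M_{gu})$ freely while $M$ and $\tilde M$ stay fixed. Move $z$ in the direction $R_2'V^{1/2}\lambda/|\lambda|$, and adjust $M_{uu}$ to keep $\hat\eta$ constant. This shows that, for some $c_1$,
$$|\nabla_Q\lambda'\mathbf t|\ge2\nu^{-c_1}|\lambda|\quad\text{on }\mathcal O_{2\nu}.$$

Let $\nu^{c_2}\le|\lambda|\le n^2\nu^{-c_2}$, with $c_2$ large. Split $\int\hat\varphi_\lambda(\xi)Ee^{i\xi'U_T}d\xi$ into three regions.

- The region $|\xi|>\nu^{c}|\lambda|$, for a suitable $c$, contributes $O(T^{-\infty})$ by the derivative bounds.
- On the part of the complement where $|P|\le\nu^{-c_1}|\lambda|$, the phase $\lambda'\mathbf t-\xi'\mathbf u$ has $Q$-gradient at least $\nu^{-c_1}|\lambda|$. Each integration by parts in $Q$ gains a factor $\nu^c/|\lambda|$, so $\hat\varphi_\lambda(\xi)=O(T^{-\infty})$.
- On the remaining region $\nu\le|P|\le n^2/\nu$, and Lemma 3 applies.

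The last two regions have volume polynomial in $T$. Hence
$$Ee^{i\lambda'\mathbf t(U_T,1/T)}=O(T^{-\infty}),\qquad\nu^{c_2}\le|\lambda|\le n^2\nu^{-c_2}.\tag{A.4}$$

*Step 4: the coefficients.* Let $\mathcal V$ be the linear span of the vectors $\vartheta$ of all regular sequences. Replace $\hat{\mathsf h}$ by its projection on $\mathcal V$, which leaves (A.2) unchanged. Choose a basis of $\mathcal V$ coming from fixed sequences, for which $n\asymp T$.

Given a large $|\lambda|$, choose $T$ with $\nu^{c_2+1}\asymp|\lambda|$. Apply (A.2) and (A.4) with sample sizes $T$ and $2T$, and subtract. For each basis vector this gives
$$|\hat{\mathsf g}(\lambda)|+|\vartheta'\hat{\mathsf h}(\lambda)|\le CT^{-1}\nu^c.$$
As $\epsilon$ is arbitrary, $\hat{\mathsf g}$ and $\hat{\mathsf h}$ decay faster than any power.

By (A.3), all their derivatives are $O((1+|\lambda|)^6)$. Interpolation on unit balls then shows that the derivatives also decay rapidly. Thus $\hat{\mathsf g}$ and $\hat{\mathsf h}$ are Fourier transforms of Schwartz functions $\mathsf g$ and $\mathsf h$. Put
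$$H(x)=\operatorname{Re}\int_{|t|^2\le x}\mathsf h(t)\,dt.$$
Uniqueness of limits gives $G(x)=\int_{|t|^2\le x}\mathsf g(t)\,dt$. Taking $\lambda=0$ in (A.2) gives $\int\mathsf h=0$.

*Step 5: inversion.* Let $\Delta=n^{-2}\nu^{c_2+1}$. Sandwich the indicator of a ball of radius $R\le\nu$ between the indicators for radii $R\pm\Delta$, mollified at scale $\Delta$. Their Fourier transforms are bounded by $C_k\nu^s(1+\Delta|\lambda|)^{-k}$.

Use (A.2) for $|\lambda|\le\nu^{c_2}$, use (A.4) and Step 4 up to $\nu/\Delta$, and use the last bound beyond $\nu/\Delta$. The total error is $O(n^{-2}\nu^c)$. The shell between the two balls has mass $O(\Delta)$ under $|\mathsf g+T^{-1}\vartheta'\mathsf h|$. Radii above $\nu$ follow by monotonicity.

For a process in Lemma 1(c), Step 1 gives $|\mathbf t(w)-\mathbf t(\tilde w)|\le T^{-2}$ w.o.p. The expansion therefore carries over from $\tilde w$ to $w$. For fixed $\epsilon$, each $O(T^{-\infty})$ bound on $w$ is needed only to a fixed power. Hence only finitely many of the constants $C_p$ enter.

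*Step 6: positivity.* Let $W_{(s)}$ be the first $s$ coordinates of $W_v$. Write
$$W_u(r)=W^\perp(r)+\omega'\int_0^rW_{(s)},\qquad \omega=\Big(\int_0^1 W_{(s)}W_{(s)}'\Big)^{-1}\int_0^1 W_{(s)}\,dW_u .$$
Given $W_v$, the vector $\omega$ is Gaussian and independent of $W^\perp$. The limiting regression residual does not involve $\omega$, and $R_2z-\omega$ is measurable with respect to $\mathcal A=\sigma(W_v,W^\perp)$.

So, given $\mathcal A$, the vector $\mathbf t(U,0)$ is nondegenerate Gaussian, and its inverse covariance has all moments. The density $\mathsf g$ is a mixture of Gaussian densities and is therefore positive. ∎

**Proof of Theorem 1.** Apply Lemma 4 with $q=1$, input process $w_t$, $A_0=\Omega^{-1/2}$ and all other $A_j=0$. ∎

**Proof of Proposition 1.** These processes are 3-regular with uniform constants. They have $\Lambda_1=0$, $\kappa_3=\kappa_4=0$ and $\Lambda_0=\operatorname{diag}(a,0,\dots,0)$. Hence, uniformly in $a$,
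$$F_{T,a}=G+T^{-1}(H_0+aH_1)+O(T^{-2+\delta}),$$
where $H_1$ integrates a Schwartz function $\mathsf h_1$ over balls. We show that $H_1\not\equiv0$.

Let $y$ be the coordinate of $\mathbf u$ corresponding to $X_1^u$. Let $\partial$ denote the derivative that adds the same constant to $y$ and to the path $W_u$; it is the limit of $T^{1/2}\partial/\partial u_1$. Applied to $\xi'\mathbf u$, it gives the first entry of $\Theta(0)+\zeta$. Lemma 2 and (A.3) thus give
$$\int\varphi\,\mathsf h_1=-E[\partial\,\partial_y\varphi(\mathbf t)].$$
By approximation, this holds for all smooth $\varphi$ with polynomially bounded derivatives.

Let $\mathsf P$ be the $L^2[0,1]$ projection on the limiting regressors, and put $\rho=(I-\mathsf P)W_u$. Then $\hat\eta=\int(\rho-y)^2$ and
$$B:=\partial_y\log\tau=2\Big(\int\rho-y\Big)\Big/\hat\eta .$$
At $y=0$ we have
$$\partial\hat\eta=-2\int\rho\,\mathsf P1=0,\qquad \partial B=-2\int(\mathsf P1)^2\big/\hat\eta.$$

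Take $\varphi_\sigma(t)=\log(\sigma+|t|^2)$ and $k_\sigma(t)=|t|^2/(\sigma+|t|^2)$. Then
$$\int\varphi_\sigma\mathsf h_1=-E[k_\sigma(\mathbf t)\,\partial B]-E[B\,\nabla k_\sigma(\mathbf t)'\partial\mathbf t].$$
Both $B$ and $\partial\mathbf t$ are $\mathcal A$-measurable. By conditional Gaussian integration by parts, the last expectation equals that of $k_\sigma(\mathbf t)-1$ times a fixed integrable variable. It tends to 0 as $\sigma\downarrow0$.

The first term tends to $2E[\int(\mathsf P1)^2/\hat\eta]$, which is positive because $\int W_v\ne0$ almost surely. Since $\varphi_\sigma$ is radial, $H_1\not\equiv0$. Continuity of $H_1$ proves (a).

For (b), compare $a=0$ with $a=c_0T^{-1/2}$. The covariance matrices of $(u_1,\dots,u_T)$ differ by $a$ times a bounded band matrix. The Kullback–Leibler divergence is therefore at most $Cc_0^2$, and the total variation distance is at most $1/2$ for small $c_0$.

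On the other hand, $\sup_x|F_{T,a}(x)-F_{T,0}(x)|\ge2cT^{-3/2}$ for large $T$. An estimator cannot have error below $cT^{-3/2}$ for both functions. It thus fails with probability at least $1/4$ under one of the two laws. ∎

The bootstrap results need one more lemma, also proved in Appendix B. Let $\hat\vartheta=\vartheta(w^*)$, computed given the data. Put $\bar\vartheta=\vartheta$ for Scheme M and $\bar\vartheta=\vartheta^\circ$ for Scheme R.

**Lemma 5.** *Let Assumptions 1–3 hold, and put $\varrho=T^{-1/2}+q^{-A}$ with $A\ge2$.*

*(a) We have $\hat\vartheta-\bar\vartheta=O_P(q^{3/2}\varrho)$. With probability tending to one, the standardized bootstrap process has the form in Lemma 1(c), and each constant there is $O_P(1)$.*

*(b) Let $q=\lceil T^\gamma\rceil$ with $0<\gamma<1/3$. Then $\hat\vartheta$ and each of these constants are bounded w.o.p. Moreover, w.o.p.,*
$$\Big|\hat\vartheta-\bar\vartheta-T^{-1}\sum_{t=1}^T\psi(w_t,\dots,w_{t-2q})\Big|\le q^c/T,$$
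*where $\psi$ is a vector of mean-zero polynomials of degree at most 4, with nonrandom coefficients bounded by $q^c$.*

**Proof of Theorem 2.** By Lemma 5(a), Lemma 4 applies conditionally on the data. It gives, uniformly in $x$,
$$F_T^*(x)=G(x)+T^{-1}\hat\vartheta'H(x)+O_P\big((q/T)^2\nu^c\big).\tag{A.5}$$
For small $\epsilon$ the remainder is $O_P((q/T)^{3/2})$. Subtract the expansion in Theorem 1 and use the rate for $\hat\vartheta$, in which $A$ is arbitrary. ∎

**Proof of Theorem 3.** Take $\epsilon=\gamma$, so that $\nu\le q$. By Lemma 5(b), (A.5) holds w.o.p. with remainder $O(q^cT^{-2})$. Since $G$ has derivative $\dot G(c_\alpha)>0$, inversion and Lemma 5(b) give, w.o.p.,
$$c_\alpha^*=\bar c\,e^{2Y}+O(q^cT^{-2}),\qquad\bar c=c_\alpha-\frac{\bar\vartheta'H(c_\alpha)}{T\dot G(c_\alpha)},\qquad Y=T^{-2}\sum_t\psi_t .$$
Here $\psi_t$ is a bounded linear combination of the polynomials in Lemma 5(b).

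It suffices to show that $|e^{-Y}\mathbf t|^2$ has the expansion in Theorem 1 with remainder $O(q^cT^{-2})$. Evaluating that expansion at $\bar c\pm Cq^cT^{-2}$ yields
$$P(\tau>c^*_\alpha)=\alpha+T^{-1}(\bar\vartheta-\vartheta)'H(c_\alpha)+O(q^cT^{-2}),$$
which is the assertion for small $\gamma_0$.

Standardize, truncate by Lemma 1(c) and recenter $\psi_t$. We may then assume that $w$ is $\ell$-regular with $\ell\le Cq$, and that $\psi_t$ is a function of $e_{t-\ell+1},\dots,e_t$. Lemma 1(a) gives $\|Y\|_p\le Cq^cT^{-3/2}$. We verify (A.2) and (A.4) for $e^{-Y}\mathbf t$, after which Step 5 of Lemma 4 applies unchanged.

For (A.4), treat $Y$ as an additional coordinate of $U_T$, with a smooth cutoff to $|Y|\le1$. The gradient bound of Step 3 is unaffected. The new Fourier variable adds a multiple of $\sum_t\psi_t$ to the phase, which Lemma 3 allows.

For (A.2), let $|\lambda|\le\nu^{c_2}$. Up to $O(q^cT^{-3})$, the characteristic function changes by $-E[Yf(w)]$, where $f=i\lambda'\mathbf t\,\varphi_\lambda$. The function $f$ is even in $w$. We show that $E[\psi_tf(w)]=O(q^c/T)$.

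Let $h_1$ and $h_2$ be the restrictions of $w$ to times within distance $\ell$ and $2\ell$ of $t$, set to zero elsewhere. Their norms $\|h_j\|$ are $O(n^{-1/2})$ in every $L^p$. The vector $w-h_1$ is independent of $\psi_t$, and $w-h_2$ is independent of $(\psi_t,h_1)$. Taylor's formula gives
$$E[\psi_tf(w)]=E\big[\psi_tDf(w-h_2)[h_1]\big]+O(q^c/T)=E\,Df(w)[\bar h]+O(q^c/T),$$
where $\bar h=E(\psi_th_1)$ is nonrandom and $\|\bar h\|\le q^cT^{-1/2}$.

The function $F=Df[\bar h]$ is odd, so it has mean zero under independent standard normal inputs. Apply the interpolation formula (B.2) below to $F$. We have $\mathcal D_kF=D(\mathcal D_kf)[\bar h]$, and $f$ is a Fourier superposition of the functions $e^{i\xi'U_T}$. The size bounds in that proof therefore give
$$EF(w)=O(q^cn^{-1/2}\|\bar h\|)=O(q^c/T).$$
Hence $E[Yf(w)]=O(q^cT^{-2})$. ∎

## B Proofs of Auxiliary Results

**Proof of Lemma 1.** (a) Within a residue class modulo $2k+1$, the $Y_t$ are independent. Burkholder's inequality within classes and the Cauchy–Schwarz inequality across them give the first bound.

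For the second, apply the first bound to each of the $4k+1$ diagonals with $|t-j|\le2k$. Along residue classes, the terms $Y_t\sum_{j<t-2k}a_{tj}\tilde Y_j$ are martingale differences. Apply Burkholder's inequality to them and the first bound to the inner sums. The terms with $j>t+2k$ are symmetric.

(b) Apply (a) to the terms of $w_t=w_t^{(0)}+\sum_{k\ge1}(w_t^{(k)}-w_t^{(k-1)})$ and sum. At most four time points of diameter $D$ split into two groups at distance at least $D/3$. Their cumulant vanishes for $w^{(k)}$ if $2k<D/3$, so (2.2) gives the decay.

(c) With $k=\lceil\nu\rceil$, consider $\sum_{j\le qk}A_j\varepsilon_{t-j}^{(k)}$. The process $\varepsilon^{(k)}$ satisfies (2.2) with the same constants, so (b) gives (R3) and (R4).

The cumulants of $\varepsilon$ and $\varepsilon^{(k)}$ differ by $O(T^{-\infty})$, and both decay as in (b). Also $\sum_{j>qk}j|A_j|=O(T^{-\infty})$. Hence the process and its long-run parameters change by $O(T^{-\infty})$. Restandardize and shift the index of $e_t$. ∎

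**Proof of Lemma 2.** Put $\phi=\xi'U_T$ and $f=e^{i\phi}$. We suppress factors $(1+|\xi|)^c$ and, in pathwise bounds, factors $(1+\|w\|)^c$. A function has *size* $a$ if it and its derivatives, as multilinear forms for $\|\cdot\|$, are $O(a)$ in this sense. Only boundedly many derivatives are used.

With $\Theta_T(r)=P_L(r)+2T^{-1/2}\sum_jK(r,r_j)w_j$, we have
$$\partial_t\phi=T^{-1/2}\{\Theta_T(r_t)+\zeta1_{t=1}\},\qquad\partial_t\partial_j'\phi=2T^{-1}K(r_t,r_j).$$
The functions $K(r,\cdot)$ and $\partial_rK(r,\cdot)$ have bounded variation. By summation by parts, $\Theta_T$ is bounded and Lipschitz with constant $O(1)$, and $f$ has size 1.

*Step 1: a cumulant formula.* Write $w=\sum_jY_j$, where the $Y_j$ are the restrictions of $w$ to consecutive stretches of length $\ell$. They are 1-dependent, and $\|Y_j\|=O(n^{-1/2})$ in every $L^p$. Let $\mathcal K_kF$ be the contraction of $D^kF$ with the $k$th cumulant tensor of $w\in\mathbb R^{dT}$. We claim that, if $DF$ has size $a$,
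$$E\,DF(w)[w]=\sum_{k=2}^5\frac{E\,\mathcal K_kF(w)}{(k-1)!}+O(an^{-2}).\tag{B.1}$$

For an index set $I$ of bounded cardinality, put $w^I=w-\sum_{j\in I}Y_j$. Consider a term $E\,D^kF(w^I)[\cdots]$ whose $k$ arguments are blocks of $w$ or of independent copies of $w$. Enlarge $I$ to a set $\bar I$ that contains the indices of the original blocks among the arguments, and their neighbors.

Expand about $w^{\bar I}$. In the leading term, $w^{\bar I}$ is independent of the arguments, so the original blocks among them may be taken from a new copy. Now expand that term about $w$. The result is $E\,D^kF(w)$ contracted with a nonrandom tensor, plus boundedly many terms of the same type with larger $k$.

Start from $E\,DF(w)[Y_j]$, iterate, and stop at Taylor remainders of order 6. Summing over $j$ gives
$$E\,DF(w)[w]=\sum_{k\le5}\langle E\,D^kF(w),\mathsf c_k\rangle+O(an^{-2}).$$
The symmetric tensors $\mathsf c_k$ do not depend on $F$, and they act on $k$-linear forms with norm $O(n^{1-k/2})$.

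For polynomials of degree at most 5 the remainder vanishes, and (B.1) holds exactly by the moment–cumulant recursion. Comparing the two identities degree by degree identifies the $\mathsf c_k$. This proves (B.1), and shows that $\mathcal K_k$ multiplies size by $n^{1-k/2}$.

*Step 2: the covariance term.* Let $\mathsf S=\operatorname{Cov}(w)-I_{dT}$, and let $\mathcal D_2$ contract $D^2$ with $\mathsf S$. Let $\mathsf K$ have blocks $K(r_t,r_j)/T$. Then
$$\mathcal D_2f=f\,\{2i\operatorname{tr}(\mathsf{SK})-\nabla\phi'\mathsf S\nabla\phi\}.$$

Put $\omega_t=1$ within distance $\ell$ of either end of the sample, and $\omega_t=\ell/T$ otherwise. Then $\sum_t\omega_t=O(\ell)$. By (R2), (R4) and the Lipschitz bounds,
$$(\mathsf S\nabla\phi)_t=O(T^{-1/2}\omega_t),\qquad(\mathsf{SK})_{tj}=O(T^{-1}\omega_t).$$
The polynomial in braces is therefore $O(n^{-1})$.

The function $\mathcal D_2^2f/f$ is a linear combination of the square of that polynomial, $\nabla\phi'\mathsf{SKS}\nabla\phi$ and $\operatorname{tr}(\mathsf{SKSK})$. All three are $O(n^{-2})$. Bounds on polynomials of bounded degree pass to their derivatives. So $\mathcal D_2f$ and $\mathcal D_2^2f$ have sizes $n^{-1}$ and $n^{-2}$.

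*Step 3: interpolation.* Put $\mathcal D_k=\mathcal K_k$ for $k\ge3$. Let $\mathcal N$ be an independent standard normal vector in $\mathbb R^{dT}$, and put $w_\sigma=\sigma w+(1-\sigma^2)^{1/2}\mathcal N$. For $F$ of size $a$, (B.1) and Gaussian integration by parts give
$$\frac d{d\sigma}EF(w_\sigma)=\sum_{k=2}^5\frac{\sigma^{k-1}}{(k-1)!}E\,\mathcal D_kF(w_\sigma)+O(an^{-2}),\qquad|\sigma|<1.\tag{B.2}$$

Give $\mathcal D_2$ weight 2, and give $\mathcal D_k$ weight $k-2$ for $k\geq3$. Integrate (B.2) repeatedly from 0, stopping once the total weight reaches 4. The operators commute, and at most two factors $\mathcal D_2$ occur. The discarded terms are thus $O(n^{-2})$. Terms of odd weight are odd in $\sigma$, so
$$\tfrac12E\{f(w)+f(-w)\}=E\big(1+\tfrac12\mathcal D_2+\tfrac1{24}\mathcal D_4+\tfrac1{72}\mathcal D_3^2\big)f(\mathcal N)+O(n^{-2}).$$

*Step 4: evaluation.* By (R2), for any vectors $a_t$,
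$$a'\mathsf Sa=2\sum_{h\ge1}\Big\{\sum_{t\le T-h}(a_{t+h}-a_t)'\Gamma(h)a_t-\sum_{t>T-h}a_t'\Gamma(h)a_t\Big\}.$$
Also $\sum_t\mathsf S_{t1}=-\Lambda_0'$ and $\mathsf S_{11}=-\Lambda_0-\Lambda_0'$. Use the Lipschitz bounds and $\sum_h h^2|\Gamma(h)|\le C\ell^2$. Up to $O(n^{-2})$, the term $\frac12\mathcal D_2f$ equals
$$\frac fT\Big\{2i\int_0^1\operatorname{tr}(\Lambda_1P(r,r))\,dr-\int_0^1\dot\Theta_T'\Lambda_1\Theta_T+\Theta_T(1)'\Lambda_1\Theta_T(1)+\zeta'\Lambda_0(\Theta_T(0)+\zeta)\Big\}.$$

A $k$th partial derivative of $f$ is $T^{-k/2}f$ times a sum over partitions into singletons and pairs. A singleton contributes $i\{\Theta_T(r_t)+\zeta1_{t=1}\}$, and a pair contributes $2iK(r_t,r_j)$.

A cumulant of order at most 4 vanishes unless its time points lie within $3\ell$ of each other. Replace these points by the first of them, discard boundary terms, and replace averages by integrals. By (R4), the cost is $O(\ell/T^2)$. To this accuracy,
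$$\mathcal D_4f=\frac fT\int_0^1\langle\kappa_4,\Theta_T^{\otimes4}\rangle,\qquad \mathcal D_3^2f=\frac fT\int_0^1\!\!\int_0^1\langle\kappa_3\otimes\kappa_3,\mathcal W(r,\bar r)\rangle\,dr\,d\bar r .$$
Here $\mathcal W$ is the partition sum at the six points $r,r,r,\bar r,\bar r,\bar r$, with $\zeta$ omitted.

*Step 5: passage to Brownian motion.* Take $\mathcal N_t=T^{1/2}\{W(t/T)-W((t-1)/T)\}$ and put $\phi^0=\phi-\zeta'X_1$. Since $K(r,r)=0$, the function $\phi^0$ is affine in $\mathcal N_1$, with slope $T^{-1/2}\Theta_T(r_1)$. Integrating out $\mathcal N_1$ gives
$$Ee^{i\phi}=E\big[e^{i\phi^0}\{1-T^{-1}(\zeta'\Theta_T(r_1)+\tfrac12|\zeta|^2)\}\big]+O(T^{-2}).$$

For $F$ of size $a$, integration by parts in $\mathcal N_1$ gives $E[F(e^{i\zeta'X_1}-1)]=O(a/T)$. So $f$ may be replaced by $e^{i\phi^0}$ in the terms of Step 4.

Next, $\phi^0-\xi'U$ and $\Theta_T(r)-\Theta(r)$ are $O(1/T)$ in every $L^p$, uniformly in $r$. In all the $1/T$ terms we may therefore substitute $\xi'U$ and $\Theta$, at a cost $O(\ell/T^2)$. For the term with $\dot\Theta_T$, first integrate by parts in $r$.

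It remains to show that $Ee^{i\phi^0}=Ee^{i\xi'U}+O(T^{-2})$. Let $K_T$ and $P_{L,T}$ be the midpoint step approximations of $K$ and $P_L$. By Taylor's formula and Gaussian integration by parts, the difference equals
$$iE\Big[e^{i\xi'U}\Big\{\iint\langle K_T-K,\,2iK-\Theta\otimes\Theta\rangle+i\int(P_{L,T}-P_L)'\Theta\Big\}\Big]+O(T^{-2}).$$
The approximation errors are $O(1/T)$ and are integrated against Lipschitz functions. Their cell averages are $O(T^{-2})$, except on the diagonal cells, which have total area $1/T$. The expression is thus $O(T^{-2})$. Collecting the $1/T$ terms defines $\Pi$. ∎

**Proof of Lemma 3.** In this proof put $\nu=T^{\epsilon_0/40}$, $\mu=|P_1|$ and $K=P_0+|r-\bar r|P_1$. Choose an integer $b$ with $\mu b^2/T^2\asymp\nu^{-11}$, and put $\sigma=\mu b^{1/2}/T$. The bounds on $\mu$ give
$$b/\ell\ge c\nu^{14},\qquad T/b\ge c\nu^{25}.$$

A *block* is a set of times $\{t_0+1,\dots,t_0+b\}$. Its *core* consists of $e_{t_0+1},\dots,e_{t_0+b-\ell+1}$, which affect $w_t$ and $\psi_t$ only inside the block. Replace the core by an independent copy, and let $\tilde w_t$ be the old value of $w_t$ minus the new one. Put $Y=\sum_t\tilde w_t$.

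All but $O(\ell)$ terms of the block depend on the core alone. Thus (R2)–(R4) give $\operatorname{Cov}(Y)=2b(I+o(1))$ and $\|Y\|_4\le Cb^{1/2}$.

*Step 1: symmetrization.* The linear map $P_1\mapsto F=\partial_r\{(r-\bar r)P_1\}$ is injective. So there are a point $r_0$, a row of $F$ and an interval $I\subset(0,1)$ of length $c$ such that this row has norm at least $c\mu$ at $(r_0,\bar r)$ for all $\bar r\in I$.

Place $\lceil\nu\rceil$ *source* blocks at rescaled times in $I$, with gaps of length at least $c/\nu$ on both sides of each. Let $\phi^\sharp$ be $\phi$ after resampling all their cores. Conditioning on the other innovations and using the Cauchy–Schwarz inequality gives $|Ee^{i\phi}|^2\le Ee^{i(\phi-\phi^\sharp)}$. Moreover,
$$\phi-\phi^\sharp=\phi_0+\sum_{t\text{ in gaps}}\theta(r_t)'w_t,\qquad\theta(r)=\frac2T\sum_{j\text{ in sources}}K(r,r_j)\tilde w_j .$$
Both $\phi_0$ and $\theta$ are measurable with respect to the $\sigma$-field $\mathcal S$ generated by the old and new innovations that enter the source blocks.

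On each gap, $\theta$ is a polynomial of degree at most 6. By (R3), all these polynomials have norm at most $\nu^2\sigma$ w.o.p. Across a source block $B$, the polynomial changes by
$$\frac4T\sum_{j\in B}(r-r_j)P_1(r,r_j)\tilde w_j.$$
The derivative of this change at $r_0$ has second moment at least $c\sigma^2$ and fourth moment at most $C\sigma^4$. By the Paley–Zygmund inequality, its norm exceeds $c\sigma$ with probability at least $c$.

These events are independent across source blocks, so one of them occurs w.o.p. The polynomial $\dot\theta$ then has norm at least $c\sigma$ on one of the two adjacent gaps. Its degree is at most 5, so one component has supremum at least $c\sigma\nu^{-5}$ on that gap. By Markov's inequality for polynomials, this component keeps its sign and half of that size on a subinterval $I_1$ of length $c/\nu$. Hence
$$c\nu^{-5}\sigma|r-\bar r|\le|\theta(r)-\theta(\bar r)|\le C\nu^2\sigma|r-\bar r|,\qquad r,\bar r\in I_1.\tag{B.3}$$

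*Step 2: the linear phase.* Condition on such an outcome of $\mathcal S$. In $I_1$, and away from the sources, place $N\ge cT/(b\nu)\ge c\nu^{24}$ *target* blocks $B_j$, one every $2b$ steps.

Given all innovations outside the target cores, the conditional expectation of $e^{i(\phi-\phi^\sharp)}$ factorizes over the targets. The moduli of the factors are independent. The $j$th has second moment $1-D_j^2/2$, where
$$D_j=\Big\|\exp\Big(i\sum_{t\in B_j}\theta(r_t)'\tilde w_t\Big)-1\Big\|_2 .$$
Therefore $|E(e^{i(\phi-\phi^\sharp)}\mid\mathcal S)|\le\exp(-\frac14\sum_jD_j^2)$.

Put $D(a)=\|e^{ia'Y}-1\|_2$. The triangle inequality gives $D(a-\bar a)\le D(a)+D(\bar a)$. Taylor's formula gives $D(a)\ge cb^{1/2}|a|$ when $b^{1/2}|a|$ is small.

Let $\theta_j$ be the value of $\theta$ at the start of $B_j$. By (B.3) and (R3), $|D_j-D(\theta_j)|\le C\nu^{-9}$. For $h=\lceil\nu^8\rceil$, (B.3) also gives
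$$c\nu^{-8}\le b^{1/2}|\theta_{j+h}-\theta_j|\le C\nu^{-1}.$$
Hence $D_j+D_{j+h}\ge c\nu^{-8}$. It follows that $\sum_jD_j^2\ge c(N-h)\nu^{-16}\ge c\nu^8$, which proves the lemma. ∎

**Proof of Lemma 5.** Write $X\lesssim a$ if $X=O_P(a)$ and, in case (b), also $|X|\le T^\epsilon a$ w.o.p. for every $\epsilon>0$. This holds whenever $\|X\|_p=O(a)$ for all $p$. Lemma 2 and Step 1 of Lemma 4 give $T(\hat\beta-\beta)\lesssim1$.

*Step 1: autocovariances.* With $\iota$ the first unit vector and bars denoting sample means,
$$\hat w_t-\bar{\hat w}=w_t-\bar w-\iota(x_t-\bar x)'(\hat\beta-\beta).\tag{B.4}$$
Both corrections are $\lesssim T^{-1/2}$ uniformly in $t$. Lemma 1(b) gives $\|\sum_tw_{t+h}x_t'\|_p\le CT$ uniformly in $h$. So, w.o.p. and for all $|h|\le q$, the difference $\hat\Gamma(h)-\Gamma(h)$ is within $T^{-5/6}$ of $T^{-1}\sum_t\{w_{t+h}w_t'-\Gamma(h)\}$.

For nonrandom $a_h$, Lemma 1(b) now yields
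$$\sum_{|h|\le q}\langle a_h,\hat\Gamma(h)-\Gamma(h)\rangle\lesssim|a|T^{-1/2},\qquad\sum_{|h|\le q}|\hat\Gamma(h)-\Gamma(h)|^2\lesssim q/T .$$

*Step 2: VAR coefficients.* Let $\mathbf G=(\Gamma(h-j))_{j,h\le q}$ and $\boldsymbol\Phi=[\Phi_1,\dots,\Phi_q]$, with hats for the sample versions. The Yule–Walker equations read
$$(\hat{\boldsymbol\Phi}-\boldsymbol\Phi)\hat{\mathbf G}=\mathbf s,\qquad \mathbf s_h=\hat\Gamma(h)-\sum_{j\le q}\Phi_j\hat\Gamma(h-j).$$
The population version of $\mathbf s$ decays faster than any power of $q$, so $|\mathbf s|\lesssim q^{1/2}\varrho$. In operator norm, $\mathbf G^{-1}$ is bounded and $\hat{\mathbf G}-\mathbf G\lesssim qT^{-1/2}$. Therefore
$$|\hat{\boldsymbol\Phi}-\boldsymbol\Phi-\mathbf s\mathbf G^{-1}|\lesssim q^{3/2}T^{-1/2}\varrho,\qquad\langle a,\hat{\boldsymbol\Phi}-\boldsymbol\Phi\rangle\lesssim|a|\varrho.\tag{B.5}$$
The second bound uses Step 1, the summability of the $\Phi_j$ and $q^3=O(T)$.

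For a series $B(z)=\sum_j B_jz^j$ put $|B|_k=\sum_j(1+|j|)^k|B_j|$. Then $\Xi=\hat\Phi-\Phi$ satisfies $|\Xi|_0\lesssim q\varrho$ and $|\Xi|_1\lesssim q^2\varrho$. The inequality $|B\tilde B|_1\le|B|_1|\tilde B|_0+|B|_0|\tilde B|_1$ and a Neumann series give
$$|\hat\Phi^{-1}-\Psi+\Psi\Xi\Psi|_1\lesssim q^3\varrho^2 .$$

They also show that $|\hat\Phi^{-1}|_0$ is bounded. Since $\hat\Phi$ has degree at most $q$, the norm $|\hat\Phi(e^{1/(Cq)}\,\cdot)-\hat\Phi|_0$ is small for large $C$. A second Neumann series gives the filter condition in Lemma 1(c).

*Step 3: residual moments.* We have
$$\hat\varepsilon_t-\varepsilon_t=\Xi(L)w_t+\hat\Phi(L)(\hat w_t-w_t).$$
By Minkowski's inequality, each empirical $L^k$ norm of this difference is $\lesssim q\varrho$. Monomials in $\varepsilon_t$ satisfy (2.2), so their averages are $\lesssim T^{-1/2}$ away from their means. Hence each empirical moment of the centered residuals differs from the corresponding moment of $\varepsilon_0$ by $\lesssim q\varrho$.

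For Scheme R, this bounds the innovation moments. It also gives the required rate for the long-run cumulants, which are $(\hat\Phi(1)^{-1})^{\otimes k}$ applied to the residual cumulants.

*Step 4: Scheme M.* Let $l\in\{q,2q\}$ and divide the moving sums of length $l$ by $l^{1/2}$. Replacing $\hat w$ by $w^{(q)}$ changes them by $\lesssim q^{1/2}\varrho$ in empirical $L^4$ norm. After this replacement, Lemma 1(a) shows that their sample moments are $\lesssim(q/T)^{1/2}$ away from their means. Thus
$$\hat C_k(l)-\operatorname{cum}_k(w_1+\dots+w_l)\lesssim q^{(k+1)/2}\varrho.$$

In the population cumulant, a lag configuration of diameter $j$ has weight $(l-j)_+$. The weight $\{(2q-j)_+-(q-j)_+\}/q$ lies in $[0,1]$ and equals 1 for $j\le q$. Hence $\hat\kappa_k-\kappa_k\lesssim q^{3/2}\varrho$.

By orthogonality of the Hermite polynomials, $\pi_b$ has mass 1, mean 0, covariance $I$ and $k$th cumulant $\tilde\kappa_k/a_k$. Given the partition, $\hat\Sigma^{-1/2}\varepsilon_t^*$ is therefore white noise with identity covariance. Its first two conditional moments do not depend on the partition, so its third and fourth cumulants are the averages of the conditional ones.

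A conditional cumulant equals $D^{-k/2}\tilde\kappa_k/a_k$ if all time points lie in one run of length $D$, and is 0 otherwise. The run containing 0 has the size-biased geometric law. The long-run cumulant is therefore
$$\{E(D^{k/2})/b\}\,\tilde\kappa_k/a_k=\tilde\kappa_k.$$
Consequently $w^*$ has long-run cumulants exactly $\hat\kappa_k$.

Finally, $b=O_P(1)$, and $b$ is bounded w.o.p. in case (b). The run containing 0 is determined within $[-k,k]$ except with probability at most $2(1-1/b)^k$. This gives (2.2) for $\varepsilon^*$.

*Step 5: second-order parameters.* In both schemes, $w^*$ has autocovariance generating function $\hat\Phi(z)^{-1}\hat\Sigma\,\hat\Phi(1/z)^{-1\prime}$. By Steps 2 and 3, its deviation from the population version is linear in $(\Xi,\hat\Sigma-\Sigma)$, up to a remainder of $|\cdot|_1$ norm $\lesssim q^3\varrho^2$.

The functionals $\Omega,\Lambda_0,\Lambda_1$ are linear and bounded in $|\cdot|_1$. In their linear parts, $\Xi_j$ has a nonrandom coefficient of order $j$. By (B.5), their errors are
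$$\lesssim q^{3/2}\varrho+q^3\varrho^2=O(q^{3/2}\varrho).$$
Standardization is smooth near $\Omega$. This proves (a) and the boundedness claims in (b).

*Step 6: linearization.* Call a statistic *linearizable* if w.o.p. it equals a constant of order $q^c$, plus an average of the form in (b), plus $O(q^c/T)$. By Lemma 1, such averages are $O(q^cT^{-1/2})$ w.o.p. Hence a polynomial of bounded degree in linearizable statistics is linearizable, provided its coefficients and its number of terms are $O(q^c)$.

Consider the sample average of a monomial of degree at most 4 in the centered $\hat w_t,\dots,\hat w_{t-2q}$. Expand it by (B.4). Changing $O(q)$ end terms costs $O(q^c/T)$, as do the terms with two or more corrections. In a term with one correction, let $Y_t$ be the remaining monomial.

- The correction $\bar w$ contributes $-\bar w\,EY_t+O(q^c/T)$, which is linearizable.
- The other correction contributes $\hat\beta-\beta$ times $T^{-1}\sum_tY_t(x_{t-j}-\bar x)$. This average is $O(q^c)$ w.o.p. For the part $EY_t$, use $\sum_{t=1}^T(x_t-\bar x)=0$. For the part $Y_t-EY_t$, replace $w$ by $w^{(q)}$ and use Lemma 1(a).

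All these averages are thus linearizable. So are the $\hat\Gamma(h)$ and, by (B.5), the $\hat\Phi_j$. Up to end terms, $\hat\Sigma$, the residual cumulants and $\hat\kappa_k$ are polynomials in these statistics. Step 5 and a Taylor expansion of the standardization then show that $\hat\vartheta$ is linearizable.

Its constant term is obtained by inserting population moments. It differs from $\bar\vartheta$ only by truncation errors that decay faster than any power of $q$, and these are $O(T^{-\infty})$. ∎
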